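\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\cX{\mathcal{X}}
\def\bp{\mathbf{p}}
\def\Var{\mathrm{Var}}
\def\Mrun{\widehat{M}_0^{\mathrm{run}}}
\def\El{E_{\ell}}

\begin{document}
\title{Missing Mass from Sticky Channels:\\ A Short Proof of the Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A geometric sticky channel with parameter $\alpha$ repeats each of its independent inputs a geometric number of times, with mean $1/(1-\alpha)$. Chandra, Thangaraj and Rajaraman bounded, from above and below, the minimax mean squared error (MSE) of estimating the missing mass from $n$ outputs of this channel. We give a short, self-contained proof of both bounds. We fix the numbers of repetitions, so that every calculation concerns independent samples. The upper bound is attained by the fraction of positions whose letter forms a single run, an estimator that does not need $\alpha$. The lower bound is the posterior variance of the bias of a coin. Together, they place the minimax risk between $1/(32(1+(n-1)(1-\alpha)))$ and $9/(n(1-\alpha))$ for all $n$ and $\alpha$.
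\end{abstract}

\section{Introduction}
When the alphabet is large, a sample usually leaves many letters unseen, and their total probability is called the missing mass. For independent and identically distributed (i.i.d.) samples, the Good-Turing (GT) estimator \cite{Good53} estimates it by the fraction of samples that are singletons, i.e.\ whose letter occurs exactly once. The second-moment analysis of this estimator goes back to Robbins \cite{Robbins68}, and its worst-case MSE has the minimax order $1/n$ \cite{Rajaraman17}.

Sticky channels model sampling devices that may read the same sample several times in succession \cite{Farnoud12}. Repetition destroys singletons and biases the GT estimator. For geometric repetitions, Chandra, Thangaraj and Rajaraman \cite{Chandra22} proved that the minimax MSE still has order $1/n$. Their upper bound rescales the GT estimator and expands its MSE using the joint law of pairs of letter counts in the output Markov chain. Their lower bound extends Le Cam's method to random targets, and then uses Pinsker's inequality and the KL divergence between two Markov chains.

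Later work has considered duplication channels \cite{Chandra24} and general Markov chains. For chains with mixing time $T_{\mathrm{mix}}$, Pananjady, Muthukumar and Thangaraj \cite{Pananjady24} obtained an MSE of order $T_{\mathrm{mix}}/n$, up to a logarithm, by leaving out a window around each sample. Skorski \cite{Skorski26} removed the logarithm, and his result gives the order $1/(n(1-\alpha))$ for the geometric sticky channel. That proof decouples windows from their surroundings in total variation, bounds covariances within and between windows, and chooses the window sizes from a bound on the mixing time.

In this work, we prove the two theorems of \cite{Chandra22} with no Markov chain calculations, mixing estimates or divergences. Once the numbers of repetitions are fixed, the output is a weighted i.i.d.\ sample. The upper bound then needs one second-moment identity and a count of intervals, and the lower bound needs the mean and variance of a Beta distribution.

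\subsection{Preliminaries}
Let $[K]\triangleq\{1,\ldots,K\}$, and let $I(\cdot)$ denote an indicator. The inputs $Y_1,Y_2,\ldots$ are i.i.d.\ from an unknown distribution $\bp=[p_1,\ldots,p_K]$ on $\cX=[K]$. For $0\le\alpha<1$, the channel $C_S(\alpha)$ independently replaces each input by $k\ge1$ copies of it with probability $\alpha^{k-1}(1-\alpha)$. We observe the first $n$ outputs, $X^n=(X_1,\ldots,X_n)$. The missing mass and the minimax risk are
\begin{align*}
M_0&\triangleq\sum_{x\in\cX}p_x\,I(x\text{ does not occur in }X^n),\\
R^*_{n,\alpha}&\triangleq\inf_{\widehat M_0}\ \sup_{\bp}\ E\big[(\widehat M_0(X^n)-M_0)^2\big].
\end{align*}
As in \cite{Chandra22}, the alphabet size in the supremum is unrestricted.

\subsection{Block structure of $X^n$}
Call the positions of $X^n$ produced by one input a \emph{block}. Let $T$ be the number of blocks, let $\ell=(\ell_1,\ldots,\ell_T)$ be their lengths within $X^n$, and let $w_j\triangleq\ell_j/n$, so that $\sum_jw_j=1$. We write $\El$ for expectation given $\ell$, and $t$ for the corresponding value of $T$. Since $\ell$ is independent of the inputs, $Y^t=(Y_1,\ldots,Y_t)$ is i.i.d.\ from $\bp$ under $\El$, and $M_0$ is its missing mass.\footnote{The hidden i.i.d.\ sample is used in \cite{Chandra22} to motivate an estimator, and in \cite{Skorski26} to bound the variance of $M_0$ from below.}

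Let $B_i$ indicate that a block starts at position $i$. The geometric distribution is memoryless, so $B_2,\ldots,B_n$ are i.i.d.\ Bernoulli$(1-\alpha)$, and $T=1+\sum_{i=2}^nB_i$. We need three averages:
\begin{align}
E[T]&=1+(n-1)(1-\alpha),\label{eq:ET}\\
E[1/T]&=\int_0^1(\alpha+(1-\alpha)u)^{n-1}du\le\frac{1}{n(1-\alpha)},\label{eq:EinvT}\\
E\Big[\sum_jw_j^2\Big]&=\frac1{n^2}\sum_{i,k\in[n]}\alpha^{|i-k|}\le\frac{1+\alpha}{n(1-\alpha)}.\label{eq:Ew}
\end{align}
Here \eqref{eq:EinvT} uses $1/T=\int_0^1u^{T-1}du$. For \eqref{eq:Ew}, note that $\sum_j\ell_j^2$ counts the ordered pairs of positions $(i,k)$ that share a block, and each pair does so with probability $\alpha^{|i-k|}$.

\subsection{An estimator for $M_0$ based on runs}
If the blocks were visible, we could use the weighted GT estimator
\[
G\triangleq\sum_{j=1}^tw_j\xi_j,\qquad \xi_j\triangleq I(Y_j\text{ occurs once in }Y^t).
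\]
What we can see are the \emph{runs} of $X^n$, i.e.\ its maximal stretches of equal letters. A run consists of several blocks when consecutive inputs agree. Using runs in place of blocks, we define
\begin{equation}
\Mrun\triangleq\frac1n\sum_{i=1}^nI(\text{the letter }X_i\text{ has exactly one run}),\label{eq:est}
\end{equation}
except that $\Mrun\triangleq0$ if $X^n$ is constant. For example, the estimate for $aabbbacc$ is $5/8$. This is a variant of the windowed estimator of \cite{Pananjady24} in which the window around a position is the run containing it. The run structure of sticky outputs was used earlier for distribution estimation in \cite{Farnoud12}.

\section{Results}
Both theorems hold for every $n\ge1$ and $0\le\alpha<1$. We begin with the upper bound.

\begin{theorem}\label{thm:ub}
\begin{equation}
R^*_{n,\alpha}\le\sup_{\bp}E\big[(\Mrun-M_0)^2\big]\le\frac{8+\alpha}{n(1-\alpha)}.\label{eq:ub}
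\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:ub}.
\end{proof}

With $z=1/(1-\alpha)$, we have $(8+\alpha)z=9z-1\le3z+z^2+8$, because $(z-3)^2\ge0$. So, for $n\ge3$, \eqref{eq:ub} implies
\[
R^*_{n,\alpha}\le\frac{1}{(n-2)(1-\alpha)}\Big(3+\frac{1+1/n}{1-\alpha}\Big)+\frac8n.
\]
This is \cite[Theorem 1]{Chandra22}, with its $O(1/n)$ term made explicit as $8/n$ for every $\alpha$.

\begin{theorem}\label{thm:lb}
\begin{equation}
R^*_{n,\alpha}\ge\frac{1/16}{2+(n-1)(1-\alpha)}\ge\frac{1/32}{1+(n-1)(1-\alpha)}.\label{eq:lb}
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:lb}.
\end{proof}

This implies \cite[Theorem 2]{Chandra22}, in which $(1-0.5(1-\alpha))^{n-1}$ is subtracted from the last expression.

Since the squared error of $\Mrun$ is at most 1, the two theorems show that $R^*_{n,\alpha}$ is within absolute constant factors of $\min\{1,1/(n(1-\alpha))\}$. The single estimator \eqref{eq:est} attains this rate for all $\alpha$. The case of unknown $\alpha$ was examined in \cite{Chandra22} by simulation.

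\section{Proof of Theorem \ref{thm:ub}}\label{sec:ub}
Fix $\ell$ with $t\ge2$. The first lemma, applied with $v_j=w_j$, shows that $G$ is close to $M_0$. It is the classical GT calculation (see \cite{Robbins68} and \cite[Section II]{Rajaraman17}) with weights added.

\begin{lemma}\label{lem:GT}
For any constants $v_1,\ldots,v_t\ge0$,
\[
\El\Big[\Big(\sum_jv_j(\xi_j-M_0)\Big)^2\Big]\le\sum_jv_j^2+\frac{2}{t-1}\Big(\sum_jv_j\Big)^2.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:GT}.
\end{proof}

The second lemma bounds the cost of using runs for blocks.

\begin{lemma}\label{lem:runs}
$\El\big[|\Mrun-G|\big]\le2/(t-1)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:runs}.
\end{proof}

As $\Mrun$, $G$ and $M_0$ all lie in $[0,1]$,
\[
(\Mrun-M_0)^2\le(G-M_0)^2+2|\Mrun-G|.
\]
By the lemmas, the right side has conditional mean at most $\sum_jw_j^2+6/(t-1)$. For $t\ge7$ we have $6/(t-1)\le7/t$, and for $1\le t<7$ the squared error is at most $1\le7/t$. Hence, for every $\ell$,
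\begin{equation}
\El\big[(\Mrun-M_0)^2\big]\le\sum_jw_j^2+\frac7t.\label{eq:cond_ub}
\end{equation}
Averaging over $\ell$ with \eqref{eq:EinvT} and \eqref{eq:Ew} gives \eqref{eq:ub}.\qed

\smallskip
\emph{Remark.} Although it is not needed above, Lemma \ref{lem:GT} also recovers, up to a constant factor, the guarantee in \cite{Chandra22} for the rescaled GT estimator. For $n\ge3$, that estimator is $\mu^{-1}\sum_{j\in J}\xi_j$, where $\mu=(n-2)(1-\alpha)^2$ and $J=\{j:1<j<T,\ \ell_j=1\}$. Its error is
\[
\mu^{-1}\sum_{j\in J}(\xi_j-M_0)+(|J|/\mu-1)M_0.
\]
The count $|J|=\sum_{i=2}^{n-1}B_iB_{i+1}$ has mean $\mu$ and variance at most $3\mu$, as non-adjacent terms are independent. Also $|J|\le T-1$, so Lemma \ref{lem:GT} bounds the conditional second moment of the first term by $3|J|/\mu^2$. Each term thus has second moment at most $3/\mu$, and the MSE is at most $12/\mu$.

\section{Proof of Theorem \ref{thm:lb}}\label{sec:lb}
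As in \cite{Rajaraman17,Chandra22}, we use distributions with one heavy letter and many light letters, for which the missing mass is essentially the bias of a coin. We bound the risk by a posterior variance, as was done with a different prior in \cite[Section III-A]{Rajaraman17}. Our prior is the Beta$(\frac12,\frac12)$ distribution familiar from universal coding \cite{KT81}, whose density is proportional to $(\theta(1-\theta))^{-1/2}$.

\subsection{Posterior variance of the bias of a coin}
\begin{lemma}\label{lem:coin}
Let $\theta\sim\mathrm{Beta}(\frac12,\frac12)$ and $t\ge1$. Given $\theta$, let $Z_1,\ldots,Z_t$ be i.i.d.\ Bernoulli$(\theta)$. Then
\[
E\big[\Var(\theta\mid Z^t)\,I(Z_1=0)\big]=\frac1{16(t+1)}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:coin}.
\end{proof}

\subsection{From the coin to the missing mass}
Fix an estimator $\widehat M_0$ and an integer $L>n$. Draw $\theta\sim\mathrm{Beta}(\frac12,\frac12)$ independently of $\ell$, and take the input distribution
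\[
\bp=[\,1-\theta,\ \theta/L,\ \ldots,\ \theta/L\,]\quad\text{on }[L+1].
\]
Expectations now include the average over $\theta$. Condition on $\ell$, so that $\widehat M_0$ is a function of $Y^t$. Let $Z_j=I(Y_j\ne1)$ and $N=\sum_{j=1}^tZ_j$. The likelihood of $Y^t$ is $L^{-N}\theta^N(1-\theta)^{t-N}$, so $\theta$ has the same posterior given $Y^t$ as given $Z^t$.

If $Z_1=0$, the letter 1 has been seen. Then $M_0=c\,\theta$, where $c\ge1-n/L$ is the fraction of the other $L$ letters that are absent from $Y^t$. Both $c$ and $\widehat M_0$ are functions of $Y^t$, so on this event
\[
\El\big[(\widehat M_0-M_0)^2\mid Y^t\big]\ge c^2\,\Var(\theta\mid Z^t).
\]
Dropping the event $Z_1=1$ and using Lemma \ref{lem:coin}, we get
\begin{equation}
\El\big[(\widehat M_0-M_0)^2\big]\ge\frac{(1-n/L)^2}{16(t+1)}.\label{eq:cond_lb}
\end{equation}
The worst-case risk of $\widehat M_0$ is at least its average risk under the prior. Averaging \eqref{eq:cond_lb} over $\ell$, letting $L\to\infty$ and applying Jensen's inequality gives
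\[
R^*_{n,\alpha}\ge\frac1{16}\,E\Big[\frac1{T+1}\Big]\ge\frac{1/16}{E[T]+1}\ge\frac{1/32}{E[T]}.
\]
By \eqref{eq:ET}, this is \eqref{eq:lb}.\qed

\section{Conclusion and Future Directions}
Conditioning on the block lengths reduces both minimax bounds of \cite{Chandra22} to elementary facts about i.i.d.\ samples. The geometric distribution enters only in the final averaging, so \eqref{eq:cond_ub} and \eqref{eq:cond_lb} hold for any sticky channel whose repetitions are independent of its inputs. For example, if each input produces at most $b$ copies, then $\sum_jw_j^2\le b/n$ and $n/b\le T\le n$, and the minimax risk lies between $1/(16(n+1))$ and $8b/n$.

We have not optimised the constants, and it would be interesting to find the sharp constant as a function of $\alpha$. Another question is whether a similar argument applies when the number of repetitions depends on the letter, since the inputs are then no longer identically distributed given the block lengths.

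\appendix

\subsection{Proof of Lemma \ref{lem:GT}}\label{app:GT}
Expand the square. The diagonal terms contribute at most $\sum_jv_j^2$, since $|\xi_j-M_0|\le1$. For the other terms, let $j\ne k$, and write $s=p_x+p_y$ for distinct letters $x,y$. An input avoids both $x$ and $y$ with probability $1-s$, so
\begin{align*}
\El[\xi_j\xi_k]&=\sum_{x\ne y}p_xp_y(1-s)^{t-2},\\
\El[\xi_jM_0]&=\El[\xi_kM_0]=\sum_{x\ne y}p_xp_y(1-s)^{t-1},\\
\El[M_0^2]&=\sum_{x\ne y}p_xp_y(1-s)^{t}+\sum_xp_x^2(1-p_x)^t.
\end{align*}
Since $1-2(1-s)+(1-s)^2=s^2$,
\begin{align*}
&\El[(\xi_j-M_0)(\xi_k-M_0)]\\
&\quad=\sum_{x\ne y}p_xp_y\,s^2(1-s)^{t-2}+\sum_xp_x^2(1-p_x)^t\\
&\quad\overset{(a)}{\le}\frac1{t-1}+\frac1{t+1}\le\frac2{t-1}.
\end{align*}
In $(a)$ we used $s^2\le s$ and $q(1-q)^m\le1/(m+1)$ for $q\in[0,1]$, which holds because $(m+1)q(1-q)^m$ is a binomial probability. Multiplying by $v_jv_k$ and summing over $j\ne k$ proves the lemma.\qed

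\subsection{Proof of Lemma \ref{lem:runs}}\label{app:runs}
Let $A_j=\{k\in[t]:Y_k=Y_j\}$. The letter $Y_j$ has exactly one run in $X^n$ if and only if $A_j$ is an interval, and $X^n$ is constant if and only if $A_j=[t]$. Also, $\xi_j=I(|A_j|=1)$. As $t\ge2$,
\[
\Mrun-G=\sum_jw_j\,I(A_j\text{ is an interval},\ 2\le|A_j|\le t-1).
\]
It suffices to show that each of these events has probability at most $2/(t-1)$. Condition on $|A_j|=r$, where $2\le r\le t-1$. By symmetry among the inputs other than $Y_j$, the set $A_j$ is uniform over the $\binom{t-1}{r-1}$ subsets of $[t]$ of size $r$ that contain $j$. At most $r$ of these are intervals, so for $r\le t-2$ the probability of an interval is at most
\[
\frac{r}{\binom{t-1}{r-1}}=\frac{t}{\binom tr}\le\frac{t}{\binom t2}=\frac2{t-1}.
\]
For $r=t-1$, at most two of the $t-1$ subsets are intervals, which gives the same bound.\qed

\subsection{Proof of Lemma \ref{lem:coin}}\label{app:coin}
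Let $N=\sum_jZ_j$. The posterior of $\theta$ is Beta$(N+\frac12,\,t-N+\frac12)$, with mean $\widehat\theta=(N+\frac12)/(t+1)$. Thus
\[
(t+1)(\widehat\theta-\theta)=(N-t\theta)+(\tfrac12-\theta).
\]
Given $\theta$, the first term on the right has mean 0 and variance $t\theta(1-\theta)$. The prior has mean $\frac12$ and variance $\frac18$, so $E[(\frac12-\theta)^2]=E[\theta(1-\theta)]=\frac18$. Hence
\[
E[\Var(\theta\mid Z^t)]=E[(\widehat\theta-\theta)^2]=\frac{t/8+1/8}{(t+1)^2}=\frac1{8(t+1)}.
\]
The prior is symmetric about $\frac12$, so flipping all the bits of $Z^t$ preserves both the law of $Z^t$ and $\Var(\theta\mid Z^t)$. The events $Z_1=0$ and $Z_1=1$ therefore contribute one half each to this expectation.\qed

\end{document}
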